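# Smooth data manifolds with prescribed autoencoder Lipschitz constants

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we study the smallest product of Lipschitz constants with which an encoder and a decoder can reconstruct a $\bar p$-dimensional submanifold of $\mathbb R^n$ through $p$ latent variables. Boulakia, Liu and Lombardi bound this product from below for $p<\bar p$, and propose to estimate $\bar p$ as the value from which it stagnates. We show that, for $\bar p\ge5$, every non-increasing sequence $K_{\bar p}\ge\dots\ge K_{n-1}\ge1$ occurs, within a factor $1+\eta$ and at all sufficiently small reconstruction errors. The manifold is a smoothly embedded ball which lies close to a $\bar p$-dimensional plane at every location and scale. For $\bar p\le4$, the same holds from $p=5$ on, with planes of dimension five.

The construction also measures the cost of a Euclidean latent norm. For $5\le p<n$, some smooth arc in $\mathbb R^n$ is reconstructed exactly, with product at most $1+\eta$, through a normed space of dimension $p$. At small error, every Euclidean latent space of dimension less than $n$ requires a product of at least $\sqrt{p-4}$ for this arc. By John's theorem, the loss never exceeds a factor $\sqrt p$.

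## 1 Introduction

Measurements taken on a population often depend on a small number of varying parameters, and so they lie on a submanifold $\mathcal U\subset\mathbb R^n$ of small dimension $\bar p$. An autoencoder describes such data by an encoder $\Psi:\mathcal U\to\mathbb R^p$ and a decoder $\Psi^\dagger:\mathbb R^p\to\mathbb R^n$. Its stability is measured by the product $\gamma\gamma^\dagger$ of the two Lipschitz constants.

Boulakia, Liu and Lombardi [4] use this product to choose the latent dimension $p$. Their Corollary 3.2 states that an error $\epsilon$ requires $\gamma\gamma^\dagger\ge C\epsilon^{1-\bar p/p}$ when $p<\bar p$. They then plot the product against $p$ and read $\bar p$ at the point where the curve stagnates. This raises two questions. First, the criterion depends on the behaviour of the curve for $p\ge\bar p$, where their bound says nothing. What can be proved in this range? Second, they fix the Euclidean norm on the latent space, whereas the stable manifold widths of [5] allow any norm. They describe this difference as slight. How large can it be when the data are themselves Euclidean?

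Three kinds of earlier results bear on these questions.

1. Topological obstructions. For $p<\bar p$, the Borsuk–Ulam theorem bounds the uniform error away from zero [11]. Obstructions for $p\ge\bar p$ come from the topology of $\mathcal U$ [1, 10], and they disappear when $\mathcal U$ is a ball.

2. Bounds on the dimension needed for an almost isometric embedding. For manifolds, upper and lower bounds in terms of volume and reach are given in [7] and [8]. For finite sets, the Johnson–Lindenstrauss bound is optimal [13]. These results do not determine the whole curve of a given set.

3. Obstructions involving many scales. Lang and Plaut [12] asked whether every doubling subset of Hilbert space has a bi-Lipschitz embedding in some $\mathbb R^p$. A recent preprint of OpenAI [15] gives a counterexample. This is the work closest to ours. Its final step is a packing argument, which excludes all finite-dimensional normed spaces alike.

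In this paper, we prescribe the optimal product within a factor $1+\eta$ in all latent dimensions from $\max(\bar p,5)$ to $n-1$ at once. We do so simultaneously for Euclidean and for arbitrary latent norms. For $\bar p\ge5$, this determines the closure of the set of possible Euclidean curves, in the spirit of Bernstein's lethargy theorem [3]. It also shows that the cost of the Euclidean norm can be $(1-o(1))\sqrt p$, and that adding latent variables may not reduce it before $p=n$. To our knowledge, both results are new.

Three ideas in the proof come from [15]: parallel sheets placed at widely separated scales, a lexicographically extremal derivative, and transport along strips of very different widths. We add a layout of the sheets which realises an arbitrary graph, and a graph which forces any embedding to produce a linear map satisfying sharp inequalities on a cone. We also construct the matching encoders and globally defined decoders. The passage from Lipschitz to linear maps by differentiation is classical [2, Chapter 7], and our extension lemma adapts Whitney's method [16].

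The paper is organised as follows. Section 2 states the problem and the results. Section 3 constructs the underlying set, and Section 4 proves the lower bounds. Section 5 builds the autoencoders and the smooth manifold. Two auxiliary proofs are given in Appendix A.

## 2 The Lipschitz curve of a data manifold

### 2.1 Problem statement

We write $|\cdot|$ for Euclidean norms and $B(z,\rho)$ for closed balls. Let $\mathcal U\subset\mathbb R^n$ be compact and let $\epsilon\ge0$. Consider $\gamma$-Lipschitz maps $\Psi:\mathcal U\to\mathbb R^p$ and $\gamma^\dagger$-Lipschitz maps $\Psi^\dagger:\mathbb R^p\to\mathbb R^n$, with $\gamma,\gamma^\dagger>0$, such that

$$\sup_{u\in\mathcal U}|u-\Psi^\dagger\circ\Psi(u)|\le\epsilon. \tag{2.1}$$

We denote by $\Lambda_p(\mathcal U,\epsilon)$ the infimum of $\gamma\gamma^\dagger$ when $\mathbb R^p$ is Euclidean, as in [4]. We denote by $\Lambda_p^*(\mathcal U,\epsilon)$ the infimum when the norm of $\mathbb R^p$ may also be chosen, as in [5]. The space $\mathbb R^n$ is always Euclidean, and $\inf\emptyset=+\infty$.

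For a normed space $Y$ of dimension $p$, let $d(Y)$ be its Banach–Mazur distance to Euclidean space of the same dimension. We use John's bound $d(Y)\le\sqrt p$ [9], and the classical value $d(\ell_\beta^p)=p^{1/2-1/\beta}$ for $2\le\beta\le\infty$.

### 2.2 Necessary conditions

The following constraints are consequences of classical results.

**Proposition 2.1.** *Let $\mathcal U\subset\mathbb R^n$ be a compact smooth submanifold of dimension $\bar p\ge1$, possibly with boundary.*

*(a) Both $\Lambda_p$ and $\Lambda_p^*$ are non-increasing in $p$, and $\Lambda_p^*\le\Lambda_p\le\sqrt p\,\Lambda_p^*$. For $\epsilon=0$, both are at least $1$, with equality when $p\ge n$.*

*(b) If $p<\bar p$, both are infinite for all sufficiently small $\epsilon$.*

*(c) If $p\ge\bar p$, then $\Lambda_p(\mathcal U,0)\le(1+2\sqrt{p-\bar p})\,\Lambda_p^*(\mathcal U,0)^2$.*

The proof is given in Appendix A.

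### 2.3 Manifolds with prescribed curves

Our main result goes in the opposite direction.

**Theorem 2.2.** *Let $\bar p\ge1$, $s=\max(\bar p,5)$, $n>s$ and $0<\eta<1$. Let $(K_p)$ and $(K_p^*)$, indexed by $s\le p<n$, be non-increasing sequences of real numbers such that*

$$1\le K_p^*\le K_p\le\sqrt{p-s+1}\;K_p^*. \tag{2.2}$$

*Then there exist a smoothly embedded closed ball $\mathcal U\subset\mathbb R^n$ of dimension $\bar p$ and a number $\epsilon_0>0$ such that, for $0\le\epsilon\le\epsilon_0$ and $s\le p<n$,*

$$K_p\le\Lambda_p(\mathcal U,\epsilon)\le(1+\eta)K_p,\qquad K_p^*\le\Lambda_p^*(\mathcal U,\epsilon)\le(1+\eta)K_p^*. \tag{2.3}$$

*The upper bounds are achieved by autoencoders with zero error. Moreover, for every $u\in\mathcal U$ and $\rho>0$, the set $\mathcal U\cap B(u,\rho)$ lies within distance $\eta\rho$ of an affine subspace of dimension $s$ through $u$.*

The proof occupies Sections 3 to 5.

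The choice $K_p^*=K_p$ is always allowed. Hence, for $\bar p\ge5$, the Euclidean curve can follow any non-increasing sequence with values in $[1,\infty)$ on $\bar p\le p<n$. It can have an elbow at any position, several elbows, or none. By the last assertion of the theorem, this happens although the data do not appear to have dimension greater than $\bar p$ at any scale.

**Corollary 2.3.** *Let $\bar p,s,n,\eta$ be as above and let $s\le p_0<n$. There exist a smoothly embedded closed ball $\mathcal U\subset\mathbb R^n$ of dimension $\bar p$ and a number $\epsilon_0>0$ such that*

$$\Lambda_{p_0}^*(\mathcal U,0)\le1+\eta,\qquad \Lambda_p(\mathcal U,\epsilon_0)\ge\sqrt{p_0-s+1}\quad\text{for every }p<n.$$

*Proof.* Take $K_p=\sqrt{p_0-s+1}$ for all $p$. Take $K_p^*=K_p$ for $p<p_0$ and $K_p^*=1$ for $p\ge p_0$. The values $p<s$ follow by monotonicity. □

For an arc, the lower bound is $\sqrt{p_0-4}$, to be compared with John's factor $\sqrt{p_0}$. For $\bar p\ge5$, it is $\sqrt{p_0-\bar p+1}$, which is optimal up to an absolute constant by Proposition 2.1(c).

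The theorem also applies to the training loss used in [4].

**Corollary 2.4.** *Let $\mathcal U$ be given by Theorem 2.2, and let $u^{(1)},u^{(2)},\dots$ be independent samples from a law with support $\mathcal U$. There exists $\epsilon_1>0$ such that, almost surely, for all large $N_d$, the bounds (2.3) hold when (2.1) is replaced by*

$$\frac1{N_d}\sum_{i=1}^{N_d}|u^{(i)}-\Psi^\dagger\circ\Psi(u^{(i)})|^2\le\epsilon_1^2.$$

*Proof.* Only the lower bounds need an argument. Cover $\mathcal U$ by finitely many nonempty relatively open sets of diameter at most $\epsilon_0/(2+2K_s)$. Choose $\nu>0$ smaller than all their probabilities. Almost surely, for all large $N_d$, each contains a fraction at least $\nu$ of the samples.

An autoencoder whose product is below the asserted bound has error greater than $\epsilon_0$ at some point. Its error function is $(1+K_s)$-Lipschitz, so it exceeds $\epsilon_0/2$ throughout one of these sets. Thus $\epsilon_1^2=\nu\epsilon_0^2/4$ is suitable. □

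## 3 Construction of the underlying set

In this section, we construct a set in a large auxiliary space. One projection of this space will give the data, and the others will give the latent variables.

### 3.1 A cone of admissible differences

Fix the data of Theorem 2.2. Put $b=s-1\ge4$ and $N=n-b\ge2$. For $1\le i<N$, set

$$\kappa_i=(1+\eta/3)K_{b+i}^*,\qquad d_i=K_{b+i}/K_{b+i}^*\in[1,\sqrt i].$$

Both $(\kappa_i)$ and $(\kappa_id_i)$ are non-increasing, and $\kappa_i>1$. Choose $Y_i=\ell_{\beta_i}^i$ with $d(Y_i)=d_i$. Let $Y_0$ be the Euclidean space $\mathbb R^N$. We write the elements of

$$V=Y_0\times Y_1\times\dots\times Y_{N-1}$$

as $v=(v^0,\dots,v^{N-1})$, with norm $\|v\|=\max_i\|v^i\|$. Define the symmetric cone

$$\mathcal C=\{v\in V:\ |v^0|\le\|v^i\|\le\kappa_i|v^0|\ \text{ for }1\le i<N\}.$$

Its interior $\mathcal C^\circ$ is nonempty and dense in $\mathcal C$.

We give $\mathbb R^b\times V$ the norm $\max(|x|,\|v\|)$. We call $x$ the *base point* and $v$ the *offset* of $(x,v)$. For $0\le i<N$, let $E_i=\mathbb R^b\times Y_i$, with norm $(|x|^2+\|y\|^2)^{1/2}$, and define

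$$P_i:\mathbb R^b\times V\to E_i,\qquad P_i(x,v)=(x,v^i).$$

Thus $E_0$ is the data space $\mathbb R^n$. For $i\ge1$, the space $E_i$ has dimension $b+i$ and satisfies $d(E_i)\le d_i$.

A set $S\subset\mathbb R^b\times V$ will be called *$\delta$-flat* if, for every $z=(x,v)\in S$ and every $\rho>0$, there exists $a\in\mathcal C\setminus\{0\}$ such that

$$\operatorname{dist}(v'-v,\mathbb Ra)\le\delta\rho\qquad\text{for all }(x',v')\in S\cap B(z,\rho). \tag{3.1}$$

This property passes to subsets.

### 3.2 Layout of a graph by tubes

Fix $0<\delta\le1/100$, whose value will be chosen in Section 5. Let $v_1,v_2,\dots$ enumerate, without repetition, the points with rational coordinates in $\{v\in V:\|v\|<\delta\}$. We call the indices *colours*. An *edge* is an ordered pair $(c,c')$ of distinct colours with $v_c-v_{c'}\in\mathcal C$.

A *pattern* is a quadruple $(k,W_1,W_2,W_3)$ of positive integers. Given a pattern, number the edges between the colours $1,\dots,k$ by distinct integers in $\{1,\dots,k^2\}$, and identify each edge with its number. Put $m=4(k^2+1)$. For $i=1,2,3$ and $0\le l\le k^2$, let

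$$I_i(l)=\{x\in\mathbb R^b:\ x_i/W_i\in(4l,4l+3)+m\mathbb Z\}.$$

The *tubes* of the pattern are the following periodic open sets:

- for each colour $c\le k$, the set $I_2(c)\cap I_3(c)$, which receives colour $c$;
- for each edge $e=(c,c')$, the set $I_1(e)\cap I_3(c)$, which receives colour $c$;
- for each edge $e=(c,c')$, the set $I_1(e)\cap I_2(c')$, which receives colour $c'$.

Let $\Omega_c$ be the union of the tubes of colour $c$, and put $\Omega_0=\mathbb R^b$.

**Lemma 3.1.** *A set of diameter less than $1$ meets at most two of $\Omega_1,\dots,\Omega_k$. If it meets two, their colours form an edge.*

*Proof.* For each $i$, the set meets $I_i(l)$ for at most one index $l=l_i$. Every colour that it meets equals $l_2$ or $l_3$. If it meets two colours, then $l_2\ne l_3$, so it meets no tube of the first kind. All the tubes that it meets then belong to the edge $l_1$. □

### 3.3 Superposition of scales

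Fix $a_*\in\mathcal C$ with $\|a_*\|=1$. Put $a_0=0$ and $a_c=a_*+v_c$ for $c\ge1$.

Choose a sequence of patterns in which every pattern occurs infinitely often. Write $k_j$ and $\Omega_c^j$ for the objects of the $j$-th pattern. Let $\mu_j\in(0,1]$ be a lower bound for the distances between distinct points among $a_0,\dots,a_{k_j}$. Define $r_1=1$ and $r_{j+1}=\delta\mu_jr_j/8$, so that

$$2\sum_{l>j}r_l\le\delta\mu_jr_j/2. \tag{3.2}$$

An *address* is a sequence of integers $0\le c_j\le k_j$ with finitely many nonzero terms. Its *sheet* is

$$\Big(\bigcap_jr_j\Omega_{c_j}^j\Big)\times\Big\{\sum_jr_ja_{c_j}\Big\}.$$

The first factor is open, and we call it the domain of the sheet. Let $S_0$ be the union of all sheets. Since $b\ge4$, this set is invariant under translations of the last base coordinate.

**Lemma 3.2.** *The set $S_0$ is $9\delta$-flat.*

*Proof.* Assign an address to each point of $S_0$. Let $z=(x,v)$ have address $(c_j)$, and let $\rho>0$. If all points of $S_0\cap B(z,\rho)$ have this address, there is nothing to prove. Otherwise, let $j$ be the first level at which one of their addresses differs from it.

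By (3.2), each point $(x',v')$ of $S_0\cap B(z,\rho)$, with address $(c_l')$, satisfies

$$\|v'-v-r_j(a_{c_j'}-a_{c_j})\|\le\delta\mu_jr_j/2.$$

Applying this to a point with $c_j'\ne c_j$ gives $\rho\ge\mu_jr_j/2$. The right-hand side is therefore at most $\delta\rho$.

Suppose that $\rho\ge r_j/4$. Every $a_c$ is within $\delta$ of $\mathbb Ra_*$. Hence $v'-v$ is within $\delta\rho+2\delta r_j\le9\delta\rho$ of this line.

Suppose that $\rho<r_j/4$. Then $\|a_{c_j'}-a_{c_j}\|\le(1+\delta)/4<1-\delta$, so $c_j$ and $c_j'$ are both zero or both nonzero. Since they differ for some point, all of them are nonzero. By Lemma 3.1, exactly two colours $c,c'$ occur at level $j$, and they form an edge. We take $a=v_c-v_{c'}$ in (3.1). □

## 4 Lower bounds on the Lipschitz constants

In this section, $Y$ is a finite-dimensional normed space and $F:S_0\to Y$ satisfies

$$|P_0(z-z')|\le\|F(z)-F(z')\|\le D\,|P_0(z-z')|\qquad(z,z'\in S_0). \tag{4.1}$$

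We first extract a linear map from $F$, and then use it to bound $D$.

### 4.1 Reduction to a linear map

**Proposition 4.1.** *Under (4.1), there exist linear maps $A:\mathbb R^b\to Y$ and $T:V\to Y$ such that*

$$|(\xi,v^0)|\le\|A\xi+Tv\|\le D\,|(\xi,v^0)|\qquad(\xi\in\mathbb R^b,\ v\in\mathcal C). \tag{4.2}$$

*Proof.* Equip $Y$ with an auxiliary inner product whose norm satisfies $|\cdot|\le\|\cdot\|$.

*Step 1: an extremal derivative.* This step follows the idea of [15]. On each sheet, $F$ is a $D$-Lipschitz function of the base point, and hence it is differentiable almost everywhere. Let $\mathcal D$ be the closure of the set of all its differentials on all sheets. It is a nonempty compact set of linear maps $\mathbb R^b\to Y$. Write $H_i$ for the $i$-th column of $H\in\mathcal D$.

Choose $A_1$ of maximal length $|A_1|$ among the first columns of elements of $\mathcal D$. Among the elements with first column $A_1$, choose a second column $A_2$ of maximal length, and continue. This defines $A\in\mathcal D$. For every $\sigma>0$, there exists $C_\sigma$ such that

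$$|H_i|^2-|A_i|^2\le\sigma+C_\sigma\sum_{l<i}|H_l-A_l|^2\qquad(H\in\mathcal D,\ 1\le i\le b). \tag{4.3}$$

Indeed, by the choice of $A$, the sum does not vanish on the compact subset where the left-hand side is at least $\sigma$.

Call a Lipschitz map $G$ from an open subset of $\mathbb R^b$ to $Y$ *admissible* if $|G|\le3D$ and $A+\nabla G\in\mathcal D$ almost everywhere. For such a map, (4.3) gives

$$|\partial_iG|^2\le\sigma+C_\sigma\sum_{l<i}|\partial_lG|^2-2\langle A_i,\partial_iG\rangle\quad\text{a.e.}$$

Let $R$ be an axis-parallel box in its domain whose first $i$ sides have length at least $L$. Integration in $x_i$ shows that the mean of the last term over $R$ is at most $12D^2/L$.

We now argue by induction on $i$, letting first $L\to\infty$ and then $\sigma\to0$. The mean of $|\partial_iG|^2$ tends to zero as $L\to\infty$, uniformly in $G$ and $R$. By the Cauchy–Schwarz inequality, there is a function $\omega(L)\to0$, depending only on $\mathcal D$, $A$ and $D$, such that

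$$\frac1{|R|}\int_R|\partial_iG|\le\omega(L)\quad\text{whenever the first $i$ sides of $R$ are at least $L$.} \tag{4.4}$$

*Step 2: rescaling a pattern.* Fix a pattern and a positive common multiple $L$ of $mW_1,mW_2,mW_3$. Put $Q=(0,3L)^b$. We claim that there are admissible maps $G_c:\Omega_c\cap Q\to Y$, for $1\le c\le k$, such that

$$|(x-x',v_c^0-v_{c'}^0)|\le\|A(x-x')+G_c(x)-G_{c'}(x')\|\le D\,|(x-x',v_c^0-v_{c'}^0)| \tag{4.5}$$

whenever both maps are defined at the indicated points.

Choose a sheet, with offset $w$, and a point $x_0$ of its domain at which $F(\cdot,w)$ has a differential $A'$ satisfying $\sup_{x\in Q}|(A'-A)x|\le D/2$. Let $j$ tend to infinity through the levels carrying our pattern. Choose $y_j\in r_jL\mathbb Z^b$ with $|y_j-x_0|\le r_jL\sqrt b$. For large $j$, the address of the sheet vanishes at level $j$, and its domain contains $y_j+r_j\overline Q$. By periodicity, we can define

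$$G_c(x)=\frac{F(y_j+r_jx,\ w+r_ja_c)-F(y_j,w)}{r_j}-Ax\qquad(x\in\Omega_c\cap Q).$$

Then (4.5) follows from (4.1), and $A+\nabla G_c\in\mathcal D$ almost everywhere. Differentiability at $x_0$ gives, uniformly in $x$,

$$|G_c(x)|\le D|a_c^0|+|(A'-A)x|+o(1).$$

This is at most $3D$ for large $j$, which proves the claim.

*Step 3: transport along the tubes.* Let $(\xi_l)$ be a dense sequence in $\mathbb R^b$, and fix $k$. We use Step 2 with

$$\max_{l\le k}|\xi_l|\le W_3\le W_2\le W_1.$$

Let $t$ be uniformly distributed in

$$Q_0=\{t\in(L,2L)^b:\ t_i/W_i\in(1,2)+m\mathbb Z\ \text{ for }i=1,2,3\}.$$

Note that $|Q|/|Q_0|=3^bm^3$. For $0\le l_1,l_2,l_3\le k^2$, write

$$t[l_1,l_2,l_3]=t+4(l_1W_1,l_2W_2,l_3W_3,0,\dots,0).$$

The ball of radius $W_3$ around this point lies in $I_1(l_1)\cap I_2(l_2)\cap I_3(l_3)\cap Q$.

Let $\Theta$ be a tube of colour $c$. If the segment $[t+\zeta,t+\zeta']$ lies in $\Theta\cap Q$ for every $t\in Q_0$, Fubini's theorem gives

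$$\mathbb E\,|G_c(t+\zeta')-G_c(t+\zeta)|\le3^bm^3\sum_{i=1}^b\frac{|\zeta_i'-\zeta_i|}{|Q|}\int_{\Theta\cap Q}|\partial_iG_c|. \tag{4.6}$$

The set $\Theta\cap Q$ is a disjoint union of boxes, to each of which (4.4) applies. Their sides beyond the third have length $3L$.

For an edge $e=(c,c')$, put $x_e=t[e,c',c]$. For $l\le k$, follow $G_c$ and $G_{c'}$, respectively, along the paths

$$t[0,c,c]\to t[e,c,c]\to x_e\to x_e+\xi_l,\qquad t[0,c',c']\to t[e,c',c']\to x_e.$$

By (4.4) and (4.6), the expected increments are bounded as follows, up to a factor independent of $W_1,W_2,W_3,L$.

| Move | Tube | First three sides of its boxes | Bound |
|---|---|---|---|
| direction 1 | $I_2(c)\cap I_3(c)$ or $I_2(c')\cap I_3(c')$ | $3L,\ 3W_2,\ 3W_3$ | $W_1\,\omega(L)$ |
| direction 2 | $I_1(e)\cap I_3(c)$ | $3W_1,\ 3L,\ 3W_3$ | $W_2\,\omega(W_1)$ |
| direction 3 | $I_1(e)\cap I_2(c')$ | $3W_1,\ 3W_2,\ 3L$ | $W_3\,\omega(W_2)$ |
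| by $\xi_l$ | $I_1(e)\cap I_3(c)$ | $3W_1,\ 3L,\ 3W_3$ | $\omega(W_3)$ |

Choose $W_3$, then $W_2$, then $W_1$, and finally $L$ so large that the sum of all these expected increments is less than $1/k$. For some $t$, the vectors $g_c^{(k)}=G_c(t[0,c,c])$ then satisfy

$$|G_c(x_e+\xi_l)-g_c^{(k)}|+|G_{c'}(x_e)-g_{c'}^{(k)}|\le1/k$$

for all edges $e=(c,c')$ of the pattern and all $l\le k$.

These vectors are bounded by $3D$. Along a diagonal subsequence, $g_c^{(k)}$ converges to some $g_c$ for every colour $c$. Apply (4.5) with $x=x_e+\xi_l$ and $x'=x_e$, pass to the limit, and use the density of $(\xi_l)$. For every edge $(c,c')$ and every $\xi\in\mathbb R^b$, we obtain

$$|(\xi,v_c^0-v_{c'}^0)|\le\|A\xi+g_c-g_{c'}\|\le D\,|(\xi,v_c^0-v_{c'}^0)|. \tag{4.7}$$

*Step 4: differentiation in the offset.* Define $g(v_c)=g_c$. The open set $\mathcal C^\circ$ contains a basis of $V$ made of rational vectors. Let $\Pi\subset\{\|v\|<\delta\}$ be an open parallelepiped with sides parallel to this basis.

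Two rational points of $\Pi$ are joined by changing their coordinates in this basis one at a time. The intermediate points are rational points of $\Pi$, and each nonzero step is an edge. By (4.7) with $\xi=0$, the map $g$ is Lipschitz on the rational points of $\Pi$. It extends to a Lipschitz map on $\Pi$, and by continuity

$$|(\xi,v^0)|\le\|A\xi+g(w+v)-g(w)\|\le D\,|(\xi,v^0)|$$

whenever $w,w+v\in\Pi$ and $v\in\mathcal C^\circ$.

Let $w$ be a point of differentiability of $g$, and put $T=\nabla g(w)$. Replace $(\xi,v)$ by $(\tau\xi,\tau v)$, divide by $\tau$, and let $\tau\downarrow0$. This gives (4.2) on $\mathcal C^\circ$, and hence on $\mathcal C$. □

### 4.2 Estimation of the distortion

**Corollary 4.2.** *Assume (4.1) with $\dim Y=b+q$ and $1\le q<N$. Then $D\ge(1+\eta/3)K_{b+q}^*$. If $Y$ is Euclidean, then $D\ge(1+\eta/3)K_{b+q}$.*

*Proof.* By (4.2) with $v=0$, the map $A$ is injective. The quotient $\overline Y=Y/A(\mathbb R^b)$ has dimension $q$, and it is Euclidean if $Y$ is. Let $\overline T:V\to\overline Y$ be induced by $T$. Taking the infimum over $\xi$ in (4.2) gives

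$$|v^0|\le\|\overline Tv\|\le D|v^0|\qquad(v\in\mathcal C).$$

Let $T_i$ be the restriction of $\overline T$ to $Y_i$. For $i=0$ and for $i>q$, we have $\dim Y_i>q$, so we can take $v^i$ to be a unit vector in $\ker T_i$. It follows that

$$1\le\Big\|\sum_{i=1}^qT_iy_i\Big\|\le D\qquad\text{whenever }y_i\in Y_i,\ 1\le\|y_i\|\le\kappa_i. \tag{4.8}$$

Apply this to unit vectors, and then to the same vectors multiplied by $\kappa_q$. We obtain $D\ge\kappa_q$.

Now let $Y$ be Euclidean. Let $\sigma_i^-$ and $\sigma_i^+$ be the minimum and maximum of $\|T_iy\|$ on the unit sphere of $Y_i$. By the definition of $d(Y_i)$, we have $\sigma_i^+\ge d_i\sigma_i^-$.

Square (4.8) and average over all choices of signs $\pm y_i$. With minimising unit vectors, this gives $\sum_i(\sigma_i^-)^2\ge1$. With maximising unit vectors multiplied by $\kappa_i$, it gives

$$D^2\ge\sum_{i=1}^q(\kappa_i\sigma_i^+)^2\ge(\kappa_qd_q)^2\sum_{i=1}^q(\sigma_i^-)^2\ge(\kappa_qd_q)^2.\qquad\square$$

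## 5 Construction of the autoencoders and of the manifold

In this section, we show that flatness implies the upper bounds in (2.3). We then pass a flat smooth manifold through a finite subset of $S_0$ which already forces the lower bounds.

### 5.1 Encoders and decoders for a flat set

A decoder has to be defined on the whole latent space. Kirszbraun's theorem does not apply to a general latent norm, and we use the following lemma instead. Its proof is given in Appendix A.

**Lemma 5.1.** *Let $E$ be a finite-dimensional normed space and let $\sigma>0$. There exists $\delta_1>0$ with the following property. Let $X\subset E$ be nonempty and compact, and let $f:X\to\mathbb R^n$. Suppose that, for every $\alpha\in X$ and $\rho>0$, some $1$-Lipschitz affine map $H:E\to\mathbb R^n$ satisfies $H(\alpha)=f(\alpha)$ and $|f-H|\le\delta_1\rho$ on $X\cap B(\alpha,\rho)$. Then $f$ has a $(1+\sigma)$-Lipschitz extension to $E$.*

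**Proposition 5.2.** *There exists $\delta_0>0$, depending only on the data of Theorem 2.2, with the following property. If $S$ is nonempty, compact and $\delta_0$-flat, then $\mathcal U=P_0(S)$ has autoencoders with zero error satisfying the upper bounds in (2.3). It also satisfies the last assertion of Theorem 2.2.*

*Proof.* Assume $\delta_0\le1/(4\kappa_1)$. Let $\Delta$ be the difference of two points of $S$. By flatness, $\Delta=\overline\Delta+(0,w)$ with $\overline\Delta\in\mathbb R^b\times\mathcal C$ and $\|w\|\le\delta_0\|\Delta\|$. For $1\le i<N$, the definition of $\mathcal C$ gives

$$\|\overline\Delta\|/\kappa_1\le|P_0\overline\Delta|\le\|P_i\overline\Delta\|\le\kappa_i|P_0\overline\Delta|.$$

Consequently,

$$\|\Delta\|\le2\kappa_1\|P_i\Delta\|\quad(i\ge0),\qquad \|P_i\Delta\|\le\kappa_i(1+4\kappa_1\delta_0)|P_0\Delta|\quad(i\ge1). \tag{5.1}$$

In particular, every $P_i$ is injective on $S$. For $i\ge1$, define the encoder

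$$\Psi_i=P_i\circ(P_0|_S)^{-1}:\mathcal U\to E_i.$$

Its Lipschitz constant is at most $\kappa_i(1+4\kappa_1\delta_0)$.

We apply Lemma 5.1 to $f=\Psi_i^{-1}$ on $X=P_i(S)$. Let $z\in S$ and $\rho>0$. By (5.1), the points of $X\cap B(P_iz,\rho)$ come from $S\cap B(z,2\kappa_1\rho)$. Let $a$ be given by (3.1) for the latter ball. Choose a linear form $\ell$ on $Y_i$ with $\ell(a^i)=1$ and $\|\ell\|=1/\|a^i\|$. The linear map

$$H_0(\xi,y)=(\xi,\ell(y)a^0)$$

has norm at most $1$, because $|a^0|\le\|a^i\|$. Moreover, $H_0P_i=P_0$ on $\mathbb R^b\times\mathbb Ra$. The affine map $\alpha\mapsto P_0z+H_0(\alpha-P_iz)$ therefore approximates $f$ within $4\kappa_1\delta_0\rho$ on $X\cap B(P_iz,\rho)$.

Take $\sigma=\eta/4$ in Lemma 5.1. For sufficiently small $\delta_0$, it provides a decoder $\Psi_i^\dagger$ with $\Psi_i^\dagger\circ\Psi_i=\mathrm{id}$, and the product is at most

$$(1+\eta/3)(1+\eta/4)(1+4\kappa_1\delta_0)K_{b+i}^*\le(1+\eta)K_{b+i}^*.$$

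Replacing the norm of $E_i$ by a suitable Euclidean norm multiplies the product by at most $d_i$. This gives the bound $(1+\eta)K_{b+i}$.

Finally, by (5.1) and (3.1), the set $\mathcal U\cap B(P_0z,\rho)$ lies within $2\kappa_1\delta_0\rho$ of $P_0z+\mathbb R^b\times\mathbb Ra^0$. This affine subspace has dimension $s$, so it suffices to require also $2\kappa_1\delta_0\le\eta$. □

From now on, we fix $\delta=\min(\delta_0/22,1/100)$ in the construction of $S_0$.

### 5.2 Reduction to a finite data set

We write base points as $(x,t)\in\mathbb R^{b-1}\times\mathbb R$. There are countably many sheets, and their domains are open. We can therefore choose a dense sequence $z_l=(x_l,t_l,w_l)$ in $S_0$ whose components $x_l$ are pairwise distinct. Put $U_J=\{P_0z_1,\dots,P_0z_J\}$.

**Lemma 5.3.** *For all sufficiently large $J$ and all $s\le p<n$,*

$$\Lambda_p(U_J,1/J)\ge K_p,\qquad\Lambda_p^*(U_J,1/J)\ge K_p^*.$$

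*Proof.* Suppose that the second inequality fails for some $p$ and infinitely many $J$. Rescale the latent variables so that $\gamma^\dagger=1$. We obtain norms $\|\cdot\|_J$ on $\mathbb R^p$ and encoders $\Psi_J$ such that

$$|u-u'|-2/J\le\|\Psi_J(u)-\Psi_J(u')\|_J\le K_p^*|u-u'|\qquad(u,u'\in U_J).$$

After an affine change of latent variables, we may assume that $\Psi_J(P_0z_1)=0$ and $|\cdot|\le\|\cdot\|_J\le\sqrt p\,|\cdot|$. Along a subsequence, the norms converge locally uniformly to a norm, and $\Psi_J(P_0z_l)$ converges for every $l$.

The limit extends by continuity to $P_0(S_0)$. Its composition with $P_0$ satisfies (4.1) with $D=K_p^*$, which contradicts Corollary 4.2. The same argument, with the Euclidean norm fixed, proves the first inequality. □

### 5.3 Proof of Theorem 2.2

Fix $J\ge2$ as in Lemma 5.3. In this subsection, the indices $l,l'$ range over $1,\dots,J$.

*Connecting the points.* Choose $t_*$ large and a smooth function $\lambda:\mathbb R\to[0,1]$ such that

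$$\lambda(t)=1\ \text{ for }t\le\max_lt_l,\qquad\lambda(t)=0\ \text{ for }t\ge t_*,\qquad|\lambda'|\max_l\|w_l\|\le\delta.$$

We claim that the set

$$S_1=\{(x_l,t,\lambda(t)w_l):l\le J,\ t\in\mathbb R\}\ \cup\ \{(x,t,0):x\in\mathbb R^{b-1},\ t>t_*\}$$

is $19\delta$-flat. Consider a ball of radius $\rho$ centred at a point of $S_1$ with last base coordinate $t_0$. If $\lambda$ vanishes somewhere on $[t_0-\rho,t_0+\rho]$, all offsets of $S_1$ in the ball have norm at most $2\delta\rho$, which suffices.

Otherwise, put $\lambda_0=\lambda(t_0)>0$. The centre has the form $(x_l,t_0,\lambda_0w_l)$. Every point of $S_1$ in the ball has the form $(x_{l'},t,\lambda(t)w_{l'})$, and its offset is within $\delta\rho$ of $\lambda_0w_{l'}$. Hence

$$(x_{l'},0,w_{l'})\in S_0\cap B\big((x_l,0,w_l),\,2\rho/\lambda_0\big).$$

By Lemma 3.2, all the vectors $\lambda_0(w_{l'}-w_l)$ are within $18\delta\rho$ of one line contained in $\mathcal C$. This proves the claim.

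*Thickening.* Choose $h>0$ with $(2+1/\delta)h<\min_{l\ne l'}|x_l-x_{l'}|$. Let $O\subset\mathbb R^b$ be the union of the half-space $\{t>t_*\}$ and the columns $\{|x-x_l|<h\}$. It is open and connected. Define a smooth map $\phi:O\to V$ by $\phi=0$ on the half-space and $\phi(x,t)=\lambda(t)w_l$ on the $l$-th column. Put

$$S_2=\{(y,\phi(y)+\tau a_*):\ y\in O,\ |\tau|<h\}.$$

Every point of $S_2$ is within $h$ of $S_1$. For $\rho\ge h/\delta$, the flatness of $S_1$ therefore gives (3.1) for $S_2$, with error at most

$$19\delta(\rho+2h)+2h\le22\delta\rho.$$

For $\rho<h/\delta$, two points $y,y'\in O$ with $|y-y'|\le\rho$ cannot lie in different columns. Thus $\|\phi(y)-\phi(y')\|\le\delta\rho$, and (3.1) holds with $a=a_*$. We conclude that $S_2$ is $\delta_0$-flat.

*Choosing the ball.* The set $O'=O\times(-h,h)$ is connected and open in $\mathbb R^s$. Since $a_*^0\ne0$, the map

$$\iota:O'\to\mathbb R^n,\qquad\iota(y,\tau)=P_0(y,\phi(y)+\tau a_*)$$

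is a smooth embedding.

The diffeomorphisms of a connected manifold without boundary of dimension at least two act transitively on ordered $J$-tuples of distinct points [14]. Take a small closed ball of dimension $\bar p\le s$ in $O'$, and move $J$ of its points to the points $(x_l,t_l,0)$ by a diffeomorphism of $O'$. Let $\mathcal U$ be the image under $\iota$ of the resulting ball.

Then $\mathcal U$ is a smoothly embedded closed ball containing $U_J$. It has the form $P_0(S)$ with $S\subset S_2$ compact. Lemma 5.3 gives the lower bounds in (2.3), with $\epsilon_0=1/J$. Proposition 5.2 gives the remaining assertions. □

## 6 Conclusion and discussion

We have shown that the lower bound of [4] has no general counterpart asserting that the optimal Lipschitz product stagnates from the intrinsic dimension on. For smooth balls of dimension at least five, the curve can approximate any non-increasing sequence with values in $[1,\infty)$ between the intrinsic and the ambient dimension. We have also shown that the Euclidean latent norm can cost almost the whole factor allowed by John's theorem, in every latent dimension below the ambient one.

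These results concern the best possible autoencoders. The lower bounds apply to every trained network which reaches the required accuracy, but we do not claim that training finds the autoencoders of Section 5. Nor do the examples contradict the numerical observations in [4]. They show that a justification of the criterion needs hypotheses beyond smoothness, trivial topology and closeness to planes.

Two questions remain. The proof uses compactness, so it gives no estimate of $\epsilon_0$, of the number $J$ of data points, or of the reach of $\mathcal U$. The construction also uses three directions for the tubes and one to connect the points, and we do not know which curves are possible in latent dimensions $p\le4$.

## A Appendix

### Proof of Proposition 2.1 (necessary conditions)

(a) An unused latent coordinate can always be added, which gives monotonicity. Replacing a latent norm on $Y$ by a suitable Euclidean one costs at most $d(Y)\le\sqrt p$. If $\Psi^\dagger\circ\Psi=\mathrm{id}$, then $\gamma\gamma^\dagger\ge1$, and the identity attains this value for $p=n$.

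(b) This is the argument of [11, Theorem 1]. The manifold contains an embedded sphere of dimension $p$. By the Borsuk–Ulam theorem, every continuous encoder identifies the images of two antipodal points. The distances between such images have a positive minimum, and the error is at least half of this minimum.

(c) Consider an exact autoencoder through a normed space $Y$, normalised so that $\gamma^\dagger=1$ and $\gamma=D$. Differentiating the encoder at a suitable interior point gives a subspace $Z\subset Y$ of dimension $\bar p$ with $d(Z)\le D$. Put $k=p-\bar p$.

For an operator, let $\gamma_2$ denote the infimum of $\|H\|\,\|H'\|$ over its factorisations $HH'$ through a Hilbert space. This is a norm, and $\gamma_2(\mathrm{id}_Y)=d(Y)$. By the Kadec–Snobar theorem in its $2$-summing form, every $k$-dimensional subspace of a normed space is the range of a projection with $\gamma_2\le\sqrt k$ [6, Chapters 2 and 4].

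Apply this to $Z^\perp\subset Y^*$ and transpose. We obtain a projection $P$ of $Y$ with kernel $Z$ and $\gamma_2(P)\le\sqrt k$. The map $\mathrm{id}-P$ has range $Z$ and norm at most $1+\sqrt k$. Therefore

$$d(Y)\le\gamma_2(P)+\gamma_2(\mathrm{id}-P)\le\sqrt k+D(1+\sqrt k)\le D(1+2\sqrt k).$$

Since $\Lambda_p(\mathcal U,0)\le D\,d(Y)$, the result follows. □

### Proof of Lemma 5.1 (extension of the decoder)

Let $M\ge2$ be large and put $\delta_1=M^{-3}/4$. The hypothesis implies that $f$ is $(1+\delta_1)$-Lipschitz. For $w\in E$, let $h(w)=\operatorname{dist}(w,X)$, and let $\hat w\in X$ be a nearest point.

Fix $k\in\mathbb Z$ and put $\rho=M^k$. Let $(\alpha_l)$ be a maximal $\rho$-separated subset of $X$, and let $H_l$ be the affine map associated with $B(\alpha_l,4\rho)$. On $\{h<\rho\}$, the functions $(3-\|w-\alpha_l\|/\rho)_+$ have sum at least $1$. At most $7^{\dim E}$ of their supports contain a given point. Dividing by their sum gives a partition of unity $(\theta_l)$ with $\sum_l\|\nabla\theta_l\|\le C/\rho$ almost everywhere, where $C$ depends only on $\dim E$.

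Define $f_k=\sum_l\theta_lH_l$ on $\{h<\rho\}$. If $w$ belongs to the support of $\theta_l$, then $\hat w\in B(\alpha_l,4\rho)$, and so

$$|H_l(w)-f(\hat w)|\le h(w)+4\delta_1\rho.$$

Using $\sum_l\nabla\theta_l=0$, we deduce

$$|f_k(w)-f(\hat w)|\le h(w)+M^{k-3},\qquad\|\nabla f_k(w)\|\le1+C\big(h(w)M^{-k}+M^{-3}\big)\ \text{ a.e.} \tag{A.1}$$

For $w\notin X$, write $\log_Mh(w)=k+\tau$ with $k\in\mathbb Z$ and $0\le\tau<1$, and set

$$\tilde f(w)=(1-\tau)f_{k+2}(w)+\tau f_{k+3}(w).$$

The formulas for consecutive values of $k$ agree at their common endpoint, so $\tilde f$ is locally Lipschitz outside $X$. By (A.1), both $f_{k+2}(w)$ and $f_{k+3}(w)$ are within $2h(w)$ of $f(\hat w)$. Since $\|\nabla\log_Mh\|\le1/(h\log M)$, we obtain

$$\|\nabla\tilde f\|\le1+\frac{2C}M+\frac4{\log M}\quad\text{a.e. outside }X.$$

Choose $M$ so large that this bound and $1+\delta_1$ are both at most $1+\sigma$.

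Set $\tilde f=f$ on $X$. The estimate $|\tilde f(w)-f(\hat w)|\le2h(w)$ shows that $\tilde f$ is continuous on $E$. It is $(1+\sigma)$-Lipschitz along every segment whose interior avoids $X$. Split any other segment at its first and last points in $X$, and use the Lipschitz bound for $f$ between these two points. This shows that $\tilde f$ is $(1+\sigma)$-Lipschitz on $E$. □

## References

[1] J. Batson, C. G. Haaf, Y. Kahn, and D. A. Roberts. "Topological obstructions to autoencoding". In: *Journal of High Energy Physics* 2021.4 (2021). arXiv:2102.08380.

[2] Y. Benyamini and J. Lindenstrauss. *Geometric Nonlinear Functional Analysis*. Vol. 1. American Mathematical Society, 2000.

[3] S. Bernstein. "Sur le problème inverse de la théorie de la meilleure approximation des fonctions continues". In: *Comptes Rendus de l'Académie des Sciences* 206 (1938), pp. 1520–1523.

[4] M. Boulakia, H. Liu, and D. Lombardi. "Parameter identification through gradient flow on latent variables". Preprint, December 2023.

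[5] A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk. "Optimal stable nonlinear approximation". In: *Foundations of Computational Mathematics* 22.3 (2022), pp. 607–648.

[6] J. Diestel, H. Jarchow, and A. Tonge. *Absolutely Summing Operators*. Cambridge University Press, 1995.

[7] A. Eftekhari and M. B. Wakin. "New analysis of manifold embeddings and signal recovery from compressive measurements". In: *Applied and Computational Harmonic Analysis* 39.1 (2015), pp. 67–109.

[8] M. Iwen, A. Tavakoli, and B. Schmidt. "Lower bounds on the low-distortion embedding dimension of submanifolds of $\mathbb R^n$". arXiv:2105.13512 (2021).

[9] F. John. "Extremum problems with inequalities as subsidiary conditions". In: *Studies and Essays Presented to R. Courant on his 60th Birthday*. Interscience, 1948, pp. 187–204.

[10] M. D. Kvalheim and E. D. Sontag. "Why should autoencoders work?" In: *Transactions on Machine Learning Research* (2024). arXiv:2310.02250.

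[11] M. D. Kvalheim and E. D. Sontag. "Autoencoding dynamics: topological limitations and capabilities". arXiv:2511.04807 (2025).

[12] U. Lang and C. Plaut. "Bilipschitz embeddings of metric spaces into space forms". In: *Geometriae Dedicata* 87 (2001), pp. 285–307.

[13] K. G. Larsen and J. Nelson. "Optimality of the Johnson–Lindenstrauss lemma". arXiv:1609.02094 (2016).

[14] P. W. Michor and C. Vizman. "$n$-transitivity of certain diffeomorphism groups". In: *Acta Mathematica Universitatis Comenianae* 63.2 (1994), pp. 221–225.

[15] OpenAI. "A doubling Hilbert subset with no finite-dimensional bi-Lipschitz embedding". Preprint, 25 September 2026. github.com/openai/math.

[16] H. Whitney. "Analytic extensions of differentiable functions defined in closed sets". In: *Transactions of the American Mathematical Society* 36.1 (1934), pp. 63–89.
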